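# Noisy Optimization Complexity Under Invariance Assumptions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decock and Teytaud bounded the convergence rate of noisy optimization algorithms that never sample far from the optimum. We determine how much of their bound remains when sampling is unrestricted and the objective function ranks points invariantly under a known group of similarities centred at the unknown optimum. We assume Bernoulli noise, a fixed dimension, an optimum away from the boundary, and a power-law envelope whose local rate $n^{-1/b}$ is slower than $n^{-1/2}$.

For every group we find the minimax rate $n^{-\alpha}$ within logarithmic factors. There are three cases: $\alpha=1/2$, $\alpha=1/b$, and $\alpha=\mu/2+(1-\mu)/b$, where $\mu\in[0,1]$ is a margin exponent that limits plateaus. The third case comes from discrete scale invariance. In that case, for $0<\mu<1$, optimal algorithms need two different sampling distances. Finally, for $\mu=0$ and dimension at least two, we give two groups that each allow $\alpha=1/2$, while not knowing which of them applies forces $\alpha=1/b$.

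**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Numerical Analysis—*Optimization*

**General Terms:** Theory

**Keywords:** Noisy optimization; black box complexity; far sampling; invariance

## 1. INTRODUCTION

In noisy optimization, an algorithm sees random fitness values and looks for the point $x^*$ that minimizes their expectation. Decock and Teytaud [1] proved a complexity lower bound under a *locality assumption*: all search points must approach $x^*$ at the claimed rate. They observed that symmetries can make distant points informative, and that faster rates then become possible. They asked for other assumptions under which distant points cannot help much, and for models between local sampling and far sampling.

We address both questions by putting the assumption on the invariances of the function and leaving the algorithm free. Section 1.1 defines the families of functions, and Section 1.2 describes the results and earlier work. Section 2 contains the lemmas and Section 3 the theorems.

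### 1.1 Framework

Let $D=[0,1]^d$ and $D_0=[1/4,3/4]^d$, and fix $\beta>0$ and $\gamma\in(0,1]$. An evaluation at $x\in D$ returns an independent Bernoulli variable

$$f_{x^*,N}(x)=\mathcal B\left(\gamma\Big(\frac{N(x-x^*)}{\sqrt d}\Big)^{\beta}+1-\gamma\right),\qquad x^*\in D_0. \tag{1}$$

The functions of [1] have $N=\|\cdot\|$, the Euclidean norm. Put

$$b=\beta\ \text{ if }\gamma=1\ \text{(small noise)},\qquad b=2\beta\ \text{ if }\gamma<1\ \text{(large noise)}.$$

On those functions the local algorithm R-EDA reaches distance $n^{-1/b}$ after $n$ evaluations, up to logarithms [2]. By [1], a local rate $n^{-\alpha}$ requires $\alpha\le1/\beta$. **We assume $b>2$ throughout.** This is the range in which $n^{-1/2}$ is faster than $n^{-1/b}$.

For us, $N:\mathbb R^d\to[0,\infty)$ is an unknown Borel function subject to three conditions. They involve a constant $\Lambda>1$, which may be arbitrarily close to 1 or arbitrarily large.

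**Envelope.** For all $z$,

$$\|z\|/\Lambda\le N(z)\le\|z\|. \tag{2}$$

**Invariance.** A *similarity* is a positive multiple of an orthogonal matrix. Given a group $G$ of similarities, we require

$$N(z)\le N(z')\iff N(Az)\le N(Az')\qquad\text{for all }A\in G\text{ and }z,z'\in\mathbb R^d. \tag{3}$$

Similarities are exactly the linear maps for which the Euclidean norm satisfies (3). So $G$ ranges over all the linear invariances that can be retained from the functions of [1]. When $G$ is the group of all dilations, (3) is the scaling invariance of [3, 4].

**Margin.** Let $K(t)=\{z:N(z)\le e^t\}$, and let $e^{v(t)}$ be the radius of a ball with the same volume as $K(t)$. Given $\mu\in[0,1]$, we require

$$v(t+\Delta)-v(t)\le\Lambda\Delta^\mu\qquad\text{for all }t\in\mathbb R\text{ and }0<\Delta\le1. \tag{4}$$

This is a scale-free version of the margin condition used in level set estimation [5]. By (2),

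$$B(0,e^t)\subset K(t)\subset B(0,\Lambda e^t),\qquad t\le v(t)\le t+\log\Lambda. \tag{5}$$

Hence $\mu=0$ imposes nothing. At the other end, $\mu=1$ holds whenever $N$ is convex, since then $K(t+\Delta)\subset e^\Delta K(t)$.

Let $F(G,\mu)$ be the family of functions (1) that satisfy (2), (3) and (4). It contains every function of [1] with optimum in $D_0$.

An algorithm knows the family and its budget $n$. It chooses at most $n$ search points anywhere in $D$, adaptively and possibly using a random seed, and then recommends a point $\hat x$. Fix $\delta\in(0,1/2)$. The *minimax error* $R_n(F)$ is the infimum of the $\epsilon$ for which some algorithm ensures $P(\|\hat x-x^*\|\le\epsilon)\ge1-\delta$ on every function of $F$.

### 1.2 Invariance assumptions and far sampling

Let $G_0$ be the set of orthogonal matrices in $G$, and let $W$ be the subspace of vectors fixed by all of them. The set $S(G)=\{\log\|A\|:A\in G\}$ is a subgroup of $\mathbb R$. It is therefore dense, equal to $h\mathbb Z$ for some $h>0$, or trivial. This gives three types of groups:

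- **Type I:** $W=\{0\}$, or $S(G)$ is dense. Examples are $\{\pm\mathrm{Id}\}$ and the group generated by the dilations of ratios 2 and 3.
- **Type II:** $W\ne\{0\}$ and $S(G)=h\mathbb Z$. An example is the group generated by the dilation of ratio 2.
- **Type III:** $W\neq\{0\}$ and $S(G)=\{0\}$. An example is the group of coordinate permutations.

Theorem 1 shows that $R_n(F(G,\mu))$ is $n^{-\alpha}$ within logarithmic factors, where

$$\alpha=\frac12\ \ \text{(type I)},\qquad \alpha=\frac\mu2+\frac{1-\mu}{b}\ \ \text{(type II)},\qquad\alpha=\frac1b\ \ \text{(type III)}. \tag{6}$$

For type II and $0<\mu<1$, Theorem 2 shows that this rate needs both far samples and samples at distance about $n^{-(1-\mu)/b}$ from the optimum. For $\mu=0$ and $d\ge2$, Theorem 3 shows that one missing bit of information about $G$ can cancel the whole gain of far sampling.

Earlier fast rates rely on smoothness [6, 7], on a parametric model [8, 9, 10], or on symmetry about the optimum [10, 11]. Without invariance, the exponent $1/(2\beta)$ for large noise is classical: see [12] for upper bounds and [8, 13, 14] for lower bounds. The type III case is a simple variant of those results. The lower bound of [15], like that of [1], restricts the algorithm. Invariances are also used in Bayesian optimization [16], but there the action of the group on the domain is known, whereas here its centre is the unknown.

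The main new case is type II. The usual way to prove a lower bound is to move the optimum by changing the level sets near it. Under a dilation invariance, such a change is copied to all larger scales, where it is magnified. Lemma 3 hides these copies in narrow ranges of levels over which the function is almost constant.

Our proofs borrow two techniques: Le Cam's two-point method (see [17]), and the adaptive multilevel estimator of Giles and Haji-Ali [18], which builds on [19]. We prove the versions that we need.

## 2. MODELS AND LEMMAS

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d,\beta,\gamma,\Lambda,\mu,\delta$ and $G$. We write $y\asymp y'$ for $cy'\le y\le Cy'$. Lemmas 1–3 serve the lower bounds, and Lemmas 4–6 the upper bounds.

Given two functions $f_i=f_{\theta_i,N_i}$, $i=0,1$, put $\bar N_i(x)=N_i(x-\theta_i)$ and

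$$I(x)=\max\big(\bar N_0(x),\bar N_1(x)\big)^{b-2}\,\big(\bar N_0(x)-\bar N_1(x)\big)^2 .$$

**LEMMA 1.** *Let $\theta_i\in D_0$ and $0\le N_i\le\|\cdot\|$. Suppose that the search points of an algorithm satisfy $\sum_jI(x_j)\le\Sigma$ for every seed and every sequence of answers. Let $\pi_i$ be the probability under $f_i$ that $\|\hat x-\theta_i\|<\|\theta_0-\theta_1\|/2$. Then $\pi_0+\pi_1\le1+C\sqrt\Sigma$.*

*In particular, if $f_0,f_1\in F$ and $\sup_D I\le c/n$ for a small enough $c$, then $R_n(F)\ge\|\theta_0-\theta_1\|/2$.*

PROOF. Let $p(y)=1-\gamma+\gamma(y/\sqrt d)^\beta$. The values of $\bar N_i$ on $D$ lie in $[0,3\sqrt d/4]$, where $1-p\ge c$. On this interval the derivatives of $\sqrt p$ and $\sqrt{1-p}$ are at most $Cy^{b/2-1}$ in absolute value, both for $\gamma=1$ and for $\gamma<1$. With $p_i=p(\bar N_i(x))$, this gives

$$H(x):=(\sqrt{p_0}-\sqrt{p_1})^2+(\sqrt{1-p_0}-\sqrt{1-p_1})^2\le CI(x).$$

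Fix the seed, so that the algorithm is a finite binary tree. The affinity $\sum\sqrt{P_0P_1}$ between the two laws of one answer is $1-H(x)/2$. By induction from the leaves, the affinity between the two laws of the whole run is at least $1-C\Sigma/2$. Their total variation distance is therefore at most $\sqrt{C\Sigma}$. The two events defining $\pi_0$ and $\pi_1$ are disjoint, so averaging over the seed proves the claim. □

Our hard functions have nested balls with moving centres as sublevel sets. Let $w_0=\min(1,\log\Lambda)/4$.

**LEMMA 2.** *Let $0<w\le w_0$. Let $q:\mathbb R\to\mathbb R^d$ be locally Lipschitz, with*

$$\|q(s)\|\le \tfrac w2e^s,\qquad\|q'(s)\|\le \tfrac12e^s\ \text{ a.e.},\qquad q(s+\log\|A\|)=Aq(s)\ \text{ for }A\in G. \tag{7}$$

*Then each $z\ne0$ satisfies $\|z-q(s)\|=e^s$ for exactly one value $s=\sigma(z)$.*

*Let $\psi$ be an increasing homeomorphism of $\mathbb R$ with $|\psi(s)-s|\le w$. Then*

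$$N(z)=\exp\big(\psi(\sigma(z))-2w\big),\qquad N(0)=0,$$

*is continuous and satisfies (2) and (3). Its sublevel sets are balls, and $v(t)=\psi^{-1}(t+2w)$.*

PROOF. The map $s\mapsto e^s-\|z-q(s)\|$ increases strictly from $-\|z\|$ to $+\infty$, so $\sigma$ is well defined. With $\sigma(0)=-\infty$, the sets $\{\sigma<s\}$ and $\{\sigma\le s\}$ are the open and closed balls of centre $q(s)$ and radius $e^s$. This gives continuity and the formula for $v$.

From $\big|\|z\|e^{-\sigma(z)}-1\big|\le w/2$ we get $|\sigma(z)-\log\|z\||\le w$. Hence $e^{-4w}\|z\|\le N(z)\le\|z\|$, which implies (2). The last part of (7) gives $\sigma(Az)=\sigma(z)+\log\|A\|$, which implies (3). □

We will compare two such functions, with curves $q_i$ and optima $\theta_i$. Write $\sigma_i(x)$ for the corresponding value of $\sigma$ at $x-\theta_i$. The sign of $\sigma_i(x)-s$ tells whether $x$ is inside, on or outside the sphere of centre $\theta_i+q_i(s)$ and radius $e^s$. This has the following consequence.

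$(*)$ *Suppose that $\theta_0+q_0(s)=\theta_1+q_1(s)$ for all $s$ in a closed set $E$. Then, for every $x$, either $\sigma_0(x)=\sigma_1(x)\in E$, or both values lie in the same component of $[-\infty,\infty)\setminus E$.*

The next lemma is the central construction.

**LEMMA 3.** *Let $G$ be of type II and $0\le\mu<1$. For every small enough $\lambda>0$ and every $r\in(0,1]$, there are $f_0,f_1\in F(G,\mu)$, of the form given by Lemma 2, whose optima are at distance $\epsilon\asymp\lambda^\mu r$ and which satisfy*

$$I(x)\le C\lambda^2\varrho^{\,b}+C\epsilon^2(\varrho+\epsilon)^{b-2}\,\mathbf 1\{\varrho\le2r\},\qquad\text{where }\varrho=\|x-\theta_0\|. \tag{8}$$

PROOF. Choose $A\in G$ with $\|A\|=e^h$, and a unit vector $a\in W$. Since $G_0$ is normal in $G$, we have $AW=W$. Every element of $G$ is a power of $A$ times an element of $G_0$.

*Step 1: a pattern.* The intervals $J_k=[e^{-(k+1)h},e^{-(k+1/2)h}]$, $k\ge0$, are disjoint and lie in $(0,1)$. Define $\chi:[0,1]\to W$ by

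$$\chi=A^{-k}a\ \text{ on }J_k,\qquad\chi(0)=\chi(1)=0,$$

and by linear interpolation in the gaps. We have $\|A^{-k}a\|=e^{-kh}$, and the gaps next to $J_k$ have length $\asymp e^{-kh}$. So $\|\chi\|\le1$, and $\chi$ is $\Gamma$-Lipschitz for some $\Gamma\ge1$ depending only on $h$.

Fix a constant $M$ with $h/M\le w_0$. Note that $2h/M\le\Lambda-1$. Set

$$w=\frac h{\lceil M\lambda^{-\mu}\rceil},\qquad u=\frac w{2\Gamma},\qquad\zeta=\frac\lambda u,\qquad\epsilon=ur,\qquad s_0=\log r.$$

Then $u\asymp\lambda^\mu$, and $\zeta\le1$ for small $\lambda$.

*Step 2: the centres.* Cut $\mathbb R$ into cells $[s',s'+w]$, with $s'\in s_0+w\mathbb Z$. Since $h/w$ is an integer, each cell lies in one interval $[s_0+kh,s_0+(k+1)h]$. Call this $k\in\mathbb Z$ the rank of the cell. On a cell of rank $k$, define

$$q(s'+wy)=\epsilon A^k\chi(y),\qquad y\in[0,1].$$

The curve $q$ is continuous, takes values in $W$, and satisfies $q(s+h)=Aq(s)$. On a cell of rank $k$ we have $\epsilon e^{kh}\le ue^s$. Therefore

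$$\|q(s)\|\le ue^s,\qquad \|q'(s)\|\le\Gamma ue^s/w=e^s/2,$$

and (7) holds.

Let $E$ be the union of the intervals $s'+wJ_k$, one for each cell of rank $k\ge0$. By construction, $q=\epsilon a$ on $E$.

*Step 3: the values.* Let $\psi(s)=s$ for $s\le s_0$. On each cell to the right of $s_0$, let $\psi$ fix the two endpoints, have slope $\zeta$ outside $E$, and have constant slope on the part in $E$. This last slope is at least 1. Thus $\psi'\ge\zeta$ and $|\psi(s)-s|\le w$. Using $2w\zeta\ge\lambda$, we get for $0<\Delta\le1$

$$\psi^{-1}(t+\Delta)-\psi^{-1}(t)\le\Delta+\min(\Delta/\zeta,\,2w)\le\Delta+2w(\Delta/\lambda)^\mu\le\Lambda\Delta^\mu .$$

Let $\theta_0$ be the centre of $D$, and let $\theta_1=\theta_0-\epsilon a$. Since $\epsilon\le1/8$, we have $\theta_1\in D_0$. Apply Lemma 2 with this $\psi$, using the curve $q_0=0$ for $f_0$ and the curve $q_1=q$ for $f_1$. The last display gives (4), so both functions belong to $F(G,\mu)$.

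*Step 4: comparison.* Property $(*)$ applies with the set $E$. Moreover $e^{\sigma_0}=\varrho$, and the triangle inequality gives

$$|e^{\sigma_0}-e^{\sigma_1}|\le\epsilon+ue^{\sigma_1}. \tag{9}$$

There are three cases.

- If $\sigma_0=\sigma_1\in E$, then $I(x)=0$.
- Suppose both values lie in a bounded component of the complement of $E$. Then $e^{\sigma_1}\ge r$, so (9) gives $|e^{\sigma_0-\sigma_1}-1|\le2u$, and $|\sigma_0-\sigma_1|\le4u$. The slope of $\psi$ on this component is $\zeta$, so $|\log(\bar N_1/\bar N_0)|\le4\lambda$. As $\bar N_0\le\varrho$, we get $I(x)\le C\lambda^2\varrho^b$.
- Suppose both values lie below $\min E$. Then $e^{\sigma_i}\le re^w\le2r$. In this range $\psi(s)\le s$ and $\psi'\le1$, so $e^{\psi(s)}$ is a 1-Lipschitz function of $e^s$. By (9), $|\bar N_0-\bar N_1|\le3\epsilon$. As $\bar N_i\le\varrho+\epsilon$, we get the second term of (8). □

We turn to the upper bounds. By (1) and (2), an evaluation within distance $C\rho$ of $x^*$ has variance

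$$\operatorname{Var}f(x)\le C\rho^{2\beta-b}. \tag{10}$$

The first tool is a standard zooming procedure.

**LEMMA 4.** *Assume only (2). For $\rho\in(0,1]$, $C\rho^{-b}$ evaluations suffice to find $\tilde x\in D_0$ such that $\|\tilde x-x^*\|\le\rho$ with probability at least $1-\delta/4$.*

PROOF. Let $\rho_i=2^{-i}\sqrt d$, and let $i^*$ be the first index with $\rho_{i^*}\le\rho$. Start from any $\tilde x_0\in D_0$. At stage $i<i^*$, take a $\rho_i/(4\Lambda)$-net of $D_0\cap B(\tilde x_i,\rho_i)$ with at most $C$ points. Evaluate each point $\lceil C2^{i^*-i}\rho_i^{-b}\rceil$ times, and let $\tilde x_{i+1}$ be a point with the smallest empirical mean.

Suppose $\|\tilde x_i-x^*\|\le\rho_i$. Some net point has $N(x-x^*)\le\rho_i/(4\Lambda)$. Every point farther than $\rho_{i+1}$ from $x^*$ has $N(x-x^*)\ge\rho_i/(2\Lambda)$. The gap in expected fitness is thus at least $c\rho_i^\beta$. By (10) and Chebyshev's inequality, $\|\tilde x_{i+1}-x^*\|>\rho_{i+1}$ has probability at most $2^{i-i^*}\delta/4$.

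These probabilities sum to at most $\delta/4$. The costs sum to at most $C\rho^{-b}$, because $b>1$. □

Let $m(t)$ be the centroid of $x^*+K(t)$, and let $t^+=-\log(4\Lambda)$. The next lemma estimates $v(t)$ and $m(t)$. It adapts the estimator of [18] to a general margin exponent and to a random level.

**LEMMA 5.** *Let $Q\subset D$ be a known cube of side $\rho$ containing $B(x^*,\rho/4)$. Let the level $t$ satisfy $t^+-T\le t-\log\rho\le t^+$ for a constant $T$. Consider two cases:*

*(a) $t$ is drawn uniformly from an interval of length 1, and $\nu=1$;*

*(b) $t$ is fixed, $\mu>0$, and $\nu=\mu$.*

*In both cases, for $\xi\in(0,1]$, there is a procedure that uses at most $C\rho^{-b}\xi^{-2/\nu}\log^2(2/\xi)$ evaluations in expectation and returns $\hat v,\hat m$ with*

$$\mathbb E\big[\,|\hat v-v(t)|+\|\hat m-m(t)\|/\rho\,\big]\le C\xi. \tag{11}$$

*The constants may depend on $T$.*

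PROOF. By (5), $x^*+K(t)\subset Q$. This set is $\{x:\Phi(x)\le\tau\}$, where

$$\Phi(x)=(N(x-x^*)/\rho)^\beta,\qquad\tau=(e^t/\rho)^\beta\in[c,1].$$

*Step 1: few points are close to the level.* Let $X$ be uniform in $Q$ and independent of $t$, and put $g=|\Phi(X)-\tau|$. We claim that $P(g\le\Delta)\le C\Delta^\nu$ for all $\Delta>0$. It suffices to consider small $\Delta$.

In case (a), the claim holds because $\tau$ has a bounded density. In case (b), $g\le\Delta$ implies $X-x^*\in K(t+C\Delta)\setminus K(t-C\Delta)$. By (4) and (5), this set has volume at most $C\rho^d\Delta^\mu$.

Integrating the claim gives, for all $y>0$,

$$\mathbb E\min\big(1,(y/g)^4\big)=\int_0^1P(g<ys^{-1/4})\,ds\le Cy^\nu. \tag{12}$$

*Step 2: classifying one point.* We use the following race against the level.

> **Algorithm 1.** Race of depth $k$ at the point $x$.
>
> For $j=0,\dots,k$:
>
> 1. Let $\bar Y$ be the mean of $4^j\lceil\rho^{-b}\rceil$ new evaluations at $x$.
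> 2. Put $U_j=(\bar Y-1+\gamma)\,\gamma^{-1}(\sqrt d/\rho)^\beta$ and $y_j=2^{(k-3j)/2}$.
> 3. If $|U_j-\tau|>y_j$ or $j=k$, return $\mathbf 1\{U_j\le\tau\}$.

The mean of $U_j$ is $\Phi(x)$. An average of $M$ independent Bernoulli variables of variance $V$ has fourth central moment at most $3V^2/M^2+V/M^3$. With (10) and $b\ge\beta$, this gives $\mathbb E(U_j-\Phi(x))^4\le C16^{-j}$. Hence

$$P(|U_j-\Phi(x)|\ge y)\le C(2^jy)^{-4}. \tag{13}$$

Run the race at $X$, and write $i=k-j$, so that $y_j=2^{-k+3i/2}$ and $2^jy_j=2^{i/2}$. A wrong answer at stage $j<k$ requires $|U_j-\Phi(X)|\ge\max(y_j,g)$. By (12) and (13), its probability is at most

$$C2^{-2i}y_j^\nu\le C2^{-\nu k}2^{-i/2}.$$

A wrong answer at stage $k$ requires $|U_k-\Phi(X)|\ge g$, which has probability at most $C2^{-\nu k}$. So the race errs with probability at most $C2^{-\nu k}$.

The race goes past stage $j$ only if $g\le2y_j$ or $|U_j-\Phi(X)|\ge g/2$. As $2^{-j}\le y_j$, this has probability at most $Cy_j^\nu$. The expected cost of the race is therefore at most

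$$C\rho^{-b}\Big(1+\sum_{j<k}4^jy_j^\nu\Big)\le C\rho^{-b}2^{(2-\nu)k}.$$

*Step 3: combining depths.* Let $x_Q$ be the centre of $Q$, and let $\varphi(x)=(1,(x-x_Q)/\rho)\in\mathbb R^{1+d}$. Put $Z_k=(B_k-B_{k-1})\varphi(X)$, where $B_k$ and $B_{k-1}$ are the answers of races of depths $k$ and $k-1$ at the same $X$, and $B_{-1}=0$. By Step 2, $\mathbb E\|Z_k\|^2\le C2^{-\nu k}$.

Let $L\ge0$ be the least integer with $2^{-\nu L}\le\xi$. For each $k\le L$, average

$$M_k=\lceil(L+1)\xi^{-2}2^{-\nu k}\rceil$$

copies of $Z_k$, all independent given $t$. Add these $L+1$ averages.

Given $t$, the sum has mean $\mathbb E[B_L\varphi(X)\mid t]$. Its expected distance to $\mathbb E[\mathbf 1\{\Phi(X)\le\tau\}\varphi(X)\mid t]$ is therefore at most

$$C2^{-\nu L}+C\Big(\sum_{k\le L}2^{-\nu k}/M_k\Big)^{1/2}\le C\xi .$$

Its expected cost is at most $C\rho^{-b}\sum_kM_k2^{(2-\nu)k}\le C\rho^{-b}(L+1)^2\xi^{-2/\nu}$.

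The vector just estimated consists of the relative volume of $x^*+K(t)$ in $Q$ and its first moments. By (5), the relative volume lies in a known interval $[c,1]$. Clip its estimate to that interval. Taking a logarithm and a quotient then gives $\hat v$ and $\hat m$ satisfying (11). □

Invariance enters the upper bounds only through the following fact.

**LEMMA 6.** *Let $A\in G$ and $\eta=\big|v(t_1)-v(t_2)-\log\|A\|\big|\le1$. Then*

$$\big\|(m(t_1)-x^*)-A(m(t_2)-x^*)\big\|\le C\eta e^{t_1}.$$

*If moreover $\|A\|\le1/2$, then for any $\hat m_1,\hat m_2$ the point*

$$\hat x=(\mathrm{Id}-A)^{-1}(\hat m_1-A\hat m_2) \tag{14}$$

*satisfies $\|\hat x-x^*\|\le2\|\hat m_1-m(t_1)\|+2\|A\|\,\|\hat m_2-m(t_2)\|+C\eta e^{t_1}$.*

PROOF. One of the sets $K(t_1)$ and $AK(t_2)$ contains the other. Indeed, suppose that $z\in K(t_2)$ and $Az\notin K(t_1)$. Every $z'\in K(t_1)$ has $N(z')\le N(Az)$. By (3), $N(A^{-1}z')\le N(z)$, so $z'\in AK(t_2)$.

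By (5), both sets lie in $B(0,Ce^{t_1})$. The smaller one fills a fraction $e^{-d\eta}$ of the larger one. Their centroids therefore differ by at most $Ce^{t_1}(1-e^{-d\eta})$, which proves the first claim.

The second claim follows from $\|(\mathrm{Id}-A)^{-1}\|\le2$ and the identity

$$(\mathrm{Id}-A)(\hat x-x^*)=(\hat m_1-x^*)-A(\hat m_2-x^*).\qquad□$$

## 3. MAIN RESULTS

**THEOREM 1.** *Let $d\ge1$, $b>2$, $\Lambda>1$ and $\mu\in[0,1]$. Let $G$ be any group of similarities, and let $\alpha$ be given by (6). For all large $n$,*

$$c\,n^{-\alpha}\le R_n(F(G,\mu))\le C\,n^{-\alpha}\log^3n.$$

*The logarithm can be omitted when $\alpha=1/b$. The lower bound remains true if $N$ is required to be continuous, with Euclidean balls as sublevel sets.*

PROOF. For each lower bound we give a pair of functions with $\sup I\le c/n$ and apply Lemma 1.

*Lower bound when $\alpha=1/2$.* Take $N_0=N_1=\|\cdot\|$ and two optima at distance $\epsilon=c/\sqrt n$. Then $I\le C\epsilon^2$.

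*Lower bound for type II, $\mu<1$.* Apply Lemma 3 with $\lambda=c/\sqrt n$ and $r=\lambda^{2(1-\mu)/b}$. By (8),

$$I\le C\lambda^2+C\lambda^{2\mu}r^b\le C\lambda^2.$$

The optima are at distance $\epsilon\asymp\lambda^\mu r\asymp n^{-\alpha}$.

*Lower bound for type III.* Take a unit vector $a\in W$. Let $\theta_0$ be the centre of $D$, and let $\theta_1=\theta_0-\epsilon a$. Apply Lemma 2 with

$$w=w_0,\qquad\psi(s)=s,\qquad q_0=0,\qquad q_1(s)=\min(we^s/2,\epsilon)\,a.$$

Condition (4) holds because $v(t)=t+2w$. By $(*)$, $\bar N_0(x)=\bar N_1(x)$ unless both are at most $2\epsilon/w$. So $I\le C\epsilon^b$, and we take $\epsilon=cn^{-1/b}$.

*Upper bound when $\alpha=1/b$.* This is Lemma 4.

In the remaining cases we call Lemma 5, and stop with an arbitrary recommendation if the budget runs out. We choose the parameters so that the expected cost is at most $\delta n/4$. The budget then runs out with probability at most $\delta/4$. By the *error* of a call we mean the quantity inside the expectation in (11).

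*Upper bound for type I.* Use Lemma 5(a) with $Q=D$, $\rho=1$ and $\xi=Cn^{-1/2}\log n$. Call it at two levels, drawn uniformly as follows:

$$t_1\in[t^+-4-\log\Lambda,\ t^+-3-\log\Lambda],\qquad t_2\in[t^+-1,\ t^+].$$

By Markov's inequality, both errors are at most $C\xi$ with probability at least $1-\delta/4$.

Suppose $W=\{0\}$. Lemma 6, applied with two equal levels, shows that $m(t_2)-x^*$ is fixed by $G_0$. Thus $m(t_2)=x^*$, and we recommend $\hat m_2$.

Suppose instead that $S(G)$ is dense. From a fixed countable subset of $G$, choose $A$ with $\big|\log\|A\|-(\hat v_1-\hat v_2)\big|\le\xi$. Then $\eta\le C\xi$ in Lemma 6. By (5), $v(t_1)-v(t_2)\le-2$, so $\|A\|\le1/2$ for large $n$. The point (14) is within $C\xi$ of $x^*$.

*Upper bound for type II, $\mu>0$.* Now the values of $v$ at the two levels must nearly agree modulo $h$, so only one level can be chosen at random. The other must be searched for, which is more expensive. We do this search far from the optimum, where the signal is strongest and where (14) multiplies the error by the small factor $\|A\|$. Put

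$$n'=\frac{cn}{\log^3n},\qquad\xi=(n')^{-\mu/2},\qquad\rho=\frac{(n')^{-(1-\mu)/b}}{2e^{h+1}\Lambda}.$$

> **Algorithm 2.** Sampling at two distances.
>
> 1. Use Lemma 4 with precision $\rho/4$. Let $Q$ be the cube of side $\rho$ centred at $\tilde x$.
> 2. Draw $t_1$ uniformly in $[t^++\log\rho-1,\ t^++\log\rho]$. Get $\hat v_1,\hat m_1$ from Lemma 5(a) on $Q$.
> 3. Let $v^*$ be the element of $\hat v_1+h\mathbb Z$ in $(t^+-h,\ t^+]$.
> 4. Bisect $[t^+-h-\log\Lambda,\ t^+]$ until its length is at most $\xi^{1/\mu}$. At each midpoint, call Lemma 5(b) on $D$. Keep the upper half if $\hat v\le v^*$, and the lower half otherwise.
> 5. Let $t_2$ be the midpoint of the final interval. Get $\hat m_2$ from Lemma 5(b) on $D$.
> 6. Take $A\in G$ with $\log\|A\|=\hat v_1-v^*$, and recommend the point (14).

Condition on the success of step 1, which has probability at least $1-\delta/4$. Then $B(x^*,\rho/4)\subset Q\subset D$.

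We have $\rho^{-b}\xi^{-2}\asymp\xi^{-2/\mu}=n'$, and there are at most $C\log n$ calls. The expected cost is thus at most $Cn'\log^3n$. This is at most $\delta n/4$ if the constant in $n'$ is small.

Apply Markov's inequality to the sum of the errors. With probability at least $1-\delta/4$, all of them are at most $\xi'=C\xi\log n$. Assume that this holds.

By (5), the initial interval $[t',t'']$ of step 4 satisfies $v(t')\le v^*\le v(t'')$. Each bisection preserves the inequalities $v(t')\le v^*+\xi'$ and $v(t'')\ge v^*-\xi'$. By (4), it follows that $|v(t_2)-v^*|\le\xi'+\Lambda\xi$. Hence $\eta\le C\xi'$ in Lemma 6.

For large $n$ we have $\xi'\le1$, so (5) gives $\|A\|\le e^{h+1}\Lambda\rho\le1/2$. Since $e^{t_1}\le\rho$, Lemma 6 yields

$$\|\hat x-x^*\|\le C\rho\,\xi'\le C(n')^{-\alpha}\log n\le Cn^{-\alpha}\log^3n.\qquad□$$

The two distances used by Algorithm 2 are both necessary.

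**THEOREM 2.** *Let $b>2$, let $G$ be of type II, and let $0<\mu<1$. Consider algorithms, one for each budget $n$, whose error is at most $n^{-\alpha+o(1)}$ with probability at least $1-\delta$, uniformly on $F(G,\mu)$. Fix $\eta>0$, put $r_n=n^{-(1-\mu)/b}$, and let $Z$ be either of the zones*

$$Z_{\rm far}=\{x:\|x-x^*\|\ge n^{-\eta}\},\qquad Z_{\rm mid}=\{x:r_nn^{-\eta}\le\|x-x^*\|\le r_nn^{\eta}\}.$$

*For large $n$, there is a function in $F(G,\mu)$, depending on $n$ and on the zone, on which more than $n^{1-\eta}$ evaluations are made in $Z$ with probability at least $1-2\delta-o(1)$.*

PROOF. We use Lemma 3, with an exponent $y>0$ chosen small in terms of $\eta$, $\mu$ and $b$. The zones are centred at $\theta_0$. The second term of (8) is always at most $C\lambda^{2\mu}r^b$.

For $Z_{\rm far}$, choose $y'$ with $2\mu y/b<y'<\mu y$, and take $\lambda=n^{-1/2+y}$ and $r=r_nn^{-y'}$.

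- The optima are at distance $\epsilon\asymp n^{-\alpha+\mu y-y'}$.
- The first term of (8) is at most $Cn^{-1+2y}$. Outside the zone, this bound gains a factor $n^{-b\eta}$.
- The second term is at most $Cn^{-1+2\mu y-by'}=o(1/n)$.

For $Z_{\rm mid}$, take $\lambda=n^{-1/2-y}$ and $r=r_nn^{2y}$.

- The optima are at distance $\epsilon\asymp n^{-\alpha+(2-\mu)y}$.
- The first term of (8) is $o(1/n)$.
- The second term is at most $Cn^{-1+2by}$, and it vanishes for $\varrho>r_nn^\eta$. For $\varrho<r_nn^{-\eta}$ we have $\varrho+\epsilon\le Crn^{-\min(\eta,\mu/2)}$, so the bound gains a factor $n^{-(b-2)\min(\eta,\mu/2)}$.

In both cases, for small $y$, we have $I=o(1/n)$ outside $Z$ and $I=o(n^{\eta-1})$ in $Z$, uniformly. Also, $\epsilon/2$ exceeds the guaranteed error for large $n$.

Modify the algorithm so that it stops and recommends $\theta_1$ when it is about to exceed $n^{1-\eta}$ evaluations in $Z$. Let $p$ be the probability of this event under $f_0$. The modified algorithm satisfies Lemma 1 with $\Sigma=o(1)$. It has $\pi_1\ge1-\delta$ and $\pi_0\ge1-\delta-p$. Therefore $p\ge1-2\delta-o(1)$. □

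So far the algorithm has known $G$. For $d\ge2$, let $\mathrm{Rot}_t$ be the rotation of angle $t$ in the plane of the first two basis vectors $e_1,e_2$. Fix $\kappa\ge2\pi/w_0$, and consider two spiral groups that are mirror images of each other:

$$G_\pm=\{e^t\,\mathrm{Rot}_{\pm\kappa t}:t\in\mathbb R\}.$$

**THEOREM 3.** *Let $d\ge2$ and $b>2$. Each of the families $F(G_+,0)$ and $F(G_-,0)$ has minimax error $n^{-1/2}$ within logarithmic factors. However, for large $n$,*

$$R_n\big(F(G_+,0)\cup F(G_-,0)\big)\asymp n^{-1/b}.$$

PROOF. Both groups are of type I, so Theorem 1 gives the first claim. Lemma 4 gives the upper bound for the union.

For the lower bound, let $w=w_0$, $u=1/(2+2\kappa)$ and $\epsilon=cn^{-1/b}$. With $\theta$ the centre of $D$, put

$$\theta_\pm=\theta\mp\epsilon e_2,\qquad q_\pm(s)=ue^s\,\mathrm{Rot}_{\pm\kappa s}\,e_1.$$

The curve $q_\pm$ satisfies (7) for $G_\pm$. The two centres $\theta_\pm+q_\pm(s)$ coincide on the closed discrete set

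$$E=\{s:ue^s\sin(\kappa s)=\epsilon\}.$$

This set lies in $[\log(\epsilon/u),\infty)$. By the intermediate value theorem, it meets every closed subinterval of that half-line of length $2\pi/\kappa\le w$.

Define homeomorphisms $\psi_k$, $k\ge1$, as follows. For $s\le\min E$, put $\psi_k(s)=s$. Between consecutive points $s'<s''$ of $E$, put

$$\psi_k(s)=s'+(s''-s')\Big(\frac{s-s'}{s''-s'}\Big)^{1/k}.$$

Lemma 2 gives functions $f_\pm^k\in F(G_\pm,0)$ with optima $\theta_\pm$.

As $k\to\infty$, $\psi_k$ converges pointwise to a function that is constant on each $(s',s'']$. Let $f_\pm^\infty$ be the resulting limit functions. By $(*)$, they have $\bar N_+(x)=\bar N_-(x)$ unless both values are at most $e^{\min E}\le C\epsilon$. So $I\le C\epsilon^b$ for this pair.

Fix any algorithm. If $c$ is small, Lemma 1 shows that on one of the two limit functions its error is at least $\epsilon$ with probability strictly greater than $\delta$. For a fixed seed, the probability of this event is a polynomial in the expected fitness values at finitely many points. By dominated convergence over the seed, the same strict inequality holds for $f_+^k$ or $f_-^k$ when $k$ is large. □

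## 4. CONCLUSION

Table 1 compares our exponents with the bound of [1]. Its first row concerns local algorithms on the sphere functions. The other rows concern all algorithms, on the larger families of Section 1.1. Some enlargement is unavoidable once locality is dropped, because the sphere functions belong to families of type I.

| Setting | Exponent $\alpha$ | $\beta=4,\ \gamma=1$ | $\beta=4,\ \gamma<1$ |
|---|---|---|---|
| Locality assumption [1] | $\le1/\beta$ | $\le1/4$ | $\le1/4$ |
| Type III | $1/b$ | $1/4$ | $1/8$ |
| **Type II** | $\boldsymbol{\mu/2+(1-\mu)/b}$ | $\boldsymbol{(1+\mu)/4}$ | $\boldsymbol{(1+3\mu)/8}$ |
| Type I | $1/2$ | $1/2$ | $1/2$ |
| **$G_+$ or $G_-$, unknown** ($\mu=0$, $d\ge2$) | $\boldsymbol{1/b}$ | $\boldsymbol{1/4}$ | $\boldsymbol{1/8}$ |

*Table 1: Exponents for $b>2$. All rows but the first are tight within logarithmic factors. The main new lower bounds are in bold.*

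The results can be read in two ways.

- They say exactly when locality can be dropped for these families. With small noise and $\beta>2$, the inequality $\alpha\le1/\beta$ of [1] holds for all algorithms on $F(G,\mu)$ if and only if $G$ is of type III, or of type II with $\mu=0$. With large noise and $\beta>1$, the same cases give $\alpha\le1/(2\beta)$.
- They provide intermediate models of the kind suggested in [1]. Under discrete scale invariance, every exponent between $1/b$ and $1/2$ occurs. Reaching an intermediate exponent requires two sampling distances.

### Further work

We have not determined the logarithmic factors, or how the constants depend on $d$ and $G$. Our lower bounds use functions other than the sphere, so they do not address the gap left in [1] for local algorithms on the sphere with large noise.

Theorem 3 uses functions that are nearly discontinuous, and it requires $\mu=0$. The cost of an unknown group when $\mu>0$, for example an unknown dilation ratio, is left open.

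## 5. REFERENCES

[1] J. Decock and O. Teytaud, "Noisy optimization complexity under locality assumption," in *FOGA*, 2013, pp. 183–190.

[2] P. Rolet and O. Teytaud, "Adaptive noisy optimization," in *EvoStar*, 2010.

[3] A. Auger and N. Hansen, "Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains," *SIAM J. Optim.*, vol. 26, 2016.

[4] C. Touré, A. Gissler, A. Auger, and N. Hansen, "Scaling-invariant functions versus positively homogeneous functions," arXiv:2101.03755, 2021.

[5] W. Polonik, "Measuring mass concentrations and estimating density contour clusters: an excess mass approach," *Ann. Statist.*, vol. 23, 1995.

[6] V. Fabian, "Stochastic approximation of minima with improved asymptotic speed," *Ann. Math. Statist.*, vol. 38, pp. 191–200, 1967.

[7] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Problems Inform. Transmission*, vol. 26, 1990.

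[8] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *COLT*, 2013, pp. 3–24.

[9] M.-L. Cauwet and O. Teytaud, "Noisy optimization: fast convergence rates with comparison-based algorithms," arXiv:1604.08459, 2016.

[10] R. Coulom, P. Rolet, N. Sokolovska, and O. Teytaud, "Handling expensive optimization with large noise," in *FOGA*, 2011, pp. 61–68.

[11] D. L. Burkholder, "On a class of stochastic approximation processes," *Ann. Math. Statist.*, vol. 27, 1956.

[12] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *J. Mach. Learn. Res.*, vol. 12, 2011.

[13] K. G. Jamieson, R. D. Nowak, and B. Recht, "Query complexity of derivative-free optimization," in *NIPS*, 2012.

[14] A. Ramdas and A. Singh, "Optimal rates for stochastic convex optimization under Tsybakov noise condition," in *ICML*, 2013.

[15] S. Astete-Morales, M.-L. Cauwet, and O. Teytaud, "Evolution strategies with additive noise: a convergence rate lower bound," in *FOGA*, 2015.

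[16] T. Brown, A. Cioba, and I. Bogunovic, "Sample-efficient Bayesian optimisation using known invariances," arXiv:2410.16972, 2024.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] M. B. Giles and A.-L. Haji-Ali, "Multilevel nested simulation for efficient risk estimation," arXiv:1802.05016, 2018.

[19] M. Broadie, Y. Du, and C. C. Moallemi, "Efficient risk estimation via nested sequential simulation," *Management Science*, vol. 57, 2011.
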